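# On the Error Floors of AWGN Energy-Harvesting Channels with $N$ Energy Blocks: Sharp Limits on the Gains from Storage and Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive white Gaussian noise (AWGN) energy-harvesting channel with an infinite battery, when a codeword spans $N$ equally long blocks with i.i.d. energy arrival rates. The error floor at rate $R$ is the infimum of those $\varepsilon$ for which $R$ is $\varepsilon$-achievable as the blocks grow long. Fong, Tan and Özgür found the floor of their adaptive save-and-transmit strategy and stated a matching converse. We show that this converse fails for every $N\ge2$, and we determine the largest possible failure over all arrival laws and rates.

No code lowers their floor by more than a factor $N!$. Exponential arrivals approach this factor as first the mean power and then the rate grow. If their floor is at least a fixed $\varepsilon\in(0,1)$, the smallest possible true floor is
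$$\exp\big(-N+(4+\Phi^{-1}(\varepsilon))\sqrt N+o(\sqrt N)\big)\qquad (N\to\infty),$$
where the extremal laws depend on $N$. Finally, knowing the arrivals in advance lowers the optimal floor by at most a factor $(N-1)!$, and this constant is also best possible.

## I. Introduction

An energy-harvesting (EH) source can spend only the energy that it has already collected. In the block arrival model of Fong, Tan and Özgür [1], the arrival rate is redrawn once every $L$ channel uses. Suppose that a codeword covers $N$ such blocks, with i.i.d. rates $E_1,\dots,E_N$. If $N$ stays fixed while $L$ grows, the noise averages out but the energy does not, so the error probability need not vanish.

For this regime, [1] proposed *adaptive save-and-transmit*, which delivers about $\mathrm C(E_k)$ nats per channel use in block $k$, where $\mathrm C(g)\triangleq\frac12\ln(1+g)$. Its error floor at rate $R$ is
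$$\varepsilon_0(R)\triangleq\Pr\Big\{\sum_{k=1}^N \mathrm C(E_k)<NR\Big\}.\tag{1}$$
This is the outage probability of $N$ slow fading blocks. Theorem 2 of [1] states that no code does better.

However, energy can be moved to a later block. Let $N=2$, let $E_k$ be uniform on $\{0,A\}$, and let $R=\mathrm C(A/2)$. Since $2\mathrm C(A/2)>\mathrm C(A)$, we have $\varepsilon_0(R)=3/4$. A source that spreads its first harvest evenly over both blocks succeeds whenever $E_1=A$, so its floor is at most $1/2$.

The converse of [1, Th. 2] therefore needs a correction. This paper determines how large the correction must be.

### A. Main Contribution

All results concern $N$ blocks of equal length, and the limit $L\to\infty$ is always taken first.

1. **The largest gain from storage.** For every arrival law and rate, the optimal floor is at least $\varepsilon_0(R)/N!$. Exponential arrivals show that $N!$ cannot be reduced. Hence the converse of [1] holds with $\varepsilon$ replaced by $N!\,\varepsilon$, and with no smaller multiple of $\varepsilon$.

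2. **The largest gain at a prescribed floor.** Suppose that $\varepsilon_0(R)\ge\varepsilon$, and let $x$ be the upper $\varepsilon$-quantile of a sum of $N$ standard exponential variables. As $N\to\infty$, the infimum of the optimal floor over all such laws and rates is $\exp(-x+(4+o(1))\sqrt x)$. This holds uniformly for $\exp(-N^{2-\eta})\le\varepsilon\le1-\eta$, for any fixed $\eta\in(0,1)$.

3. **The largest gain from foresight.** One causal power policy, which does not use the arrival law, comes within a factor $(N-1)!$ of the floor of a source that knows all arrivals beforehand. No smaller factor holds for all laws, even for codes designed for the law.

### B. Related Work

Ozel and Ulukus [2] found the capacity of the AWGN EH channel, and the best power allocation when slowly varying arrivals are known in advance. Finite blocklength bounds for constant or sublinear $L$ appear in [1], [3], [4]. The present paper does not concern that regime.

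Online power control with block arrivals is studied in [5], [6], with average throughput as the objective. Outage caused by fading is minimized in [7] under EH constraints and in [8] under causal channel knowledge. We know of no earlier distribution-free comparison of the error floors considered here. Such comparisons are in the spirit of prophet inequalities [9].

The proofs borrow several ideas:

- Lemma 1 uses the standard bounds of Shannon [10] and of Verdú and Han [11]. Lemma 2 is weak duality for the allocation problem in [2].
- Lemma 3 is the classical law of record values [12]. The quantile $x$ is the one in Fisher's rule for combining tests [13].
- Section VI averages over rotations, as in Katona's circle method [14]. Its count resembles that of increasing subsequences of a random permutation [15].
- The policy in Section VII is a variant of the fixed-cap policy of [6], with a cap that moves. The orderings used there correspond to transpositions under the bijection between cycles and faces of a convex minorant [16], [17].

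### C. Paper Outline

Section II defines the model and Section III states the results. Sections IV and V prove Theorems 1 and 2. Section VI proves the counting lemma behind Theorem 2, and Section VII proves Theorem 3. Section VIII concludes. The coding argument and the corollaries are proved in the appendices.

### D. Notation

Logarithms are natural, and $\Phi$ is the standard normal distribution function. The variables $V_1,\dots,V_N$ are i.i.d. and uniform on $(0,1)$. We set
$$\hat V_k\triangleq\max_{i\le k}V_i,\qquad S\triangleq-\sum_{k=1}^N\ln V_k.$$
Thus $S$ has density $s^{N-1}e^{-s}/(N-1)!$.

## II. AWGN Energy-Harvesting Channel with $N$ Energy Blocks

### A. Problem formulation

Fix $N\ge2$ and let $n=NL$. Each channel use in block $k$ brings $E_k\ge0$ units of energy, where $E_1,\dots,E_N$ are i.i.d. As in [1], we assume a finite third moment, although the proofs do not use it. The output is $Y_j=X_j+Z_j$, where the noise is i.i.d. standard normal and independent of the message and the arrivals. The inputs must satisfy
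$$\sum_{i\le j}X_i^2\le\sum_{i\le j}E_{\lceil i/L\rceil},\qquad 1\le j\le n.\tag{2}$$

The message is uniform on $M$ values. In a *causal* code, the inputs in block $k$ are functions of the message and $E_1,\dots,E_k$. In a *noncausal* code they may depend on all the arrivals. The decoder sees only $Y^n$.

The causal model is the case $\lambda=1/N$ of [1]. Restricting $n$ to multiples of $N$ changes nothing, because a code can ignore the fewer than $N$ leftover channel uses.

### B. Standard definitions

**Definition 1.** A rate $R$ is *$\varepsilon$-achievable* if there are codes with average error probability at most $\varepsilon$ and $\liminf_{L\to\infty}\frac1n\ln M\ge R$. The *$\varepsilon$-capacity* $C_\varepsilon$ is the supremum of such rates for causal codes.

**Definition 2.** The *error floor* $\varepsilon_{\rm c}(R)$ is the infimum of those $\varepsilon\in(0,1]$ for which $R$ is $\varepsilon$-achievable by causal codes. The floor $\varepsilon_{\rm nc}(R)$ is defined likewise for noncausal codes.

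**Definition 3.** An allocation $G\in\mathbb R_+^N$ is *feasible* for arrivals $e\in\mathbb R_+^N$ if $\sum_{i\le k}G_i\le\sum_{i\le k}e_i$ for every $k$. Its *throughput* is $T=\sum_k\mathrm C(G_k)$. A *policy* is a measurable choice of a feasible allocation for each $e$. It is *causal* if $G_k$ depends only on $e_1,\dots,e_k$. We write $\pi_{\rm c}(R)$ and $\pi_{\rm nc}(R)$ for the infimum of $\Pr\{T<NR\}$ over causal policies and over all policies, respectively.

In this notation, the converse of [1, Th. 2] reads $C_\varepsilon\le\overline R_\varepsilon$, where
$$\overline R_\varepsilon\triangleq\inf\{R:\varepsilon_0(R)>\varepsilon\}.$$

**Definition 4.** For $\varepsilon\in(0,1)$, let
$$\Psi_N(\varepsilon)\triangleq\inf\{\varepsilon_{\rm c}(R):\ \varepsilon_0(R)\ge\varepsilon\},$$
where the infimum is over all arrival laws and all $R>0$. This is the best converse that can be deduced from the value of (1) alone.

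## III. Main Results

### A. When $N$ is fixed

**Theorem 1.** *For every $N\ge2$, every arrival law and every $R>0$,*
$$\frac{\varepsilon_0(R)}{N!}\le\varepsilon_{\rm nc}(R)\le\varepsilon_{\rm c}(R)\le\varepsilon_0(R).\tag{3}$$
*If $E_1$ is exponential with mean $P$, then*
$$\lim_{R\to\infty}\ \liminf_{P\to\infty}\ \frac{\varepsilon_0(R)}{\varepsilon_{\rm c}(R)}=N!.\tag{4}$$

**Corollary 1.** *For every arrival law and every $\varepsilon<1/N!$, we have $C_\varepsilon\le\overline R_{N!\,\varepsilon}$. This statement is false if $N!\,\varepsilon$ is replaced by $K\varepsilon$ with $0<K<N!$. Moreover, $\Psi_N(\varepsilon)/\varepsilon\to1/N!$ as $\varepsilon\to0$.*

### B. When the floor is prescribed and $N$ is large

Let $x=x_N(\varepsilon)$ solve
$$\Pr\{S>x\}=e^{-x}\sum_{j=0}^{N-1}\frac{x^j}{j!}=\varepsilon.\tag{5}$$

**Theorem 2.** *For all $N\ge2$ and $\varepsilon\in(0,1)$, we have $\Psi_N(\varepsilon)\ge e^{-x}$. Fix $\eta\in(0,1)$. As $N\to\infty$,*
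$$\ln\Psi_N(\varepsilon)=-x+(4+o(1))\sqrt x\tag{6}$$
*uniformly over $\exp(-N^{2-\eta})\le\varepsilon\le1-\eta$. Both statements remain true if $\varepsilon_{\rm nc}$ replaces $\varepsilon_{\rm c}$ in Definition 4.*

**Corollary 2.** *The following hold as $N\to\infty$.*

*(a) For fixed $\varepsilon\in(0,1)$,*
$$\ln\Psi_N(\varepsilon)=-N+\big(4+\Phi^{-1}(\varepsilon)\big)\sqrt N+o(\sqrt N).$$

*(b) For fixed $\xi>0$, let $y>1$ solve $y-1-\ln y=\xi$. Then*
$$\ln\Psi_N(e^{-N\xi})=-Ny+4\sqrt{Ny}+o(\sqrt N).$$

*(c) For fixed $a>0$ and $\varepsilon=\exp(-N^{1+a})$,*
$$\varepsilon/\Psi_N(\varepsilon)=(N!)^{\min\{a,1\}+o(1)}.$$

### C. When the arrivals are known in advance

**Theorem 3.** *For every $N\ge2$, every arrival law and every $R>0$,*
$$\varepsilon_{\rm c}(R)\le(N-1)!\ \varepsilon_{\rm nc}(R).\tag{7}$$
*For each $N$ there are a rate $R$ and a sequence of finitely supported laws along which $\varepsilon_{\rm c}(R)/\varepsilon_{\rm nc}(R)\to(N-1)!$.*

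### D. Remarks on Theorems 1–3

**Remark 1.** The gap in [1] is in Section VII-B. There, $\sum_jX_j^2/(1+e_j)$ is bounded by $\sum_je_j/(1+e_j)$, with $e_j$ the arrival in channel use $j$. Constraint (2) implies this for nondecreasing arrivals, but not in general. The achievability part of [1, Th. 2] is unaffected.

**Remark 2.** By (3), formula (1) gives the correct diversity order for fixed $N$. For exponential arrivals at a fixed rate it decays like $P^{-N}$. The factor $N!$ in (4) thus corresponds to a power gain of $(N!)^{1/N}$, which is about $N/e$ for large $N$.

**Remark 3.** The lower bound in (6) applies to every law. The laws that attain it are bounded and have no atoms, but they depend on $N$ and $\varepsilon$ and have a very wide dynamic range. We do not claim that a fixed law attains (6).

**Remark 4.** For $N=2$, Theorem 3 says that foresight does not lower the floor at all.

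## IV. Proof of Theorem 1

### A. Prerequisites

The first lemma reduces coding to power allocation. It is proved in Appendix A.

**Lemma 1.** *For $\star\in\{{\rm c},{\rm nc}\}$ and $R>0$, we have $\varepsilon_\star(R)=\sup_{0<R'<R}\pi_\star(R')$. In particular, $\varepsilon_\star(R)\le\pi_\star(R)$.*

**Lemma 2.** *Suppose that $0\le g_1\le\dots\le g_N$ and $\sum_k\mathrm C'(g_k)(e_k-g_k)\le0$. Then every allocation feasible for $e$ has $T\le\sum_k\mathrm C(g_k)$.*

*Proof.* The weights $\mathrm C'(g_k)$ are positive and nonincreasing. Summation by parts and feasibility therefore give $\sum_k\mathrm C'(g_k)(G_k-e_k)\le0$. By concavity,
$$T\le\sum_k\mathrm C(g_k)+\sum_k\mathrm C'(g_k)(G_k-g_k)\le\sum_k\mathrm C(g_k).\qquad\blacksquare$$

### B. Achievability proof

The policy $G_k=E_k$ gives $\varepsilon_{\rm c}\le\varepsilon_0$, and $\varepsilon_{\rm nc}\le\varepsilon_{\rm c}$ is immediate.

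For (4), put $t=2NR$ and $z_k=\ln(1+e_k)$, so that $de=\exp(\sum_kz_k)\,dz$. The set of $e\in\mathbb R_+^N$ with $\sum_kz_k<t$ is bounded and has volume
$$\mu(t)=\int_0^t\frac{e^s s^{N-1}}{(N-1)!}\,ds\sim\frac{e^tt^{N-1}}{(N-1)!}\qquad(t\to\infty).$$
For exponential arrivals, $P^N\varepsilon_0(R)\to\mu(t)$ as $P\to\infty$.

For $t>1$, use the causal policy
$$G_k=\Big(1-\frac1t\Big)e_k+\frac1{Nt}\sum_{i<k}e_i.$$
It is feasible and satisfies
$$\ln(1+G_k)\ge z_k+\ln(1-1/t),\qquad \ln(1+G_k)\ge z_{k-1}-\ln(Nt)\quad(k\ge2).$$
Set $t'=t-N\ln(1-1/t)$ and $t''=t'-\sqrt t+\ln(Nt)$. If $T<NR$, then $\sum_kz_k<t'$. If in addition $z_{k-1}-z_k>\sqrt t$ for some $k$, then $\sum_kz_k<t''$. Hence the set where $T<NR$ lies in
$$\Big\{\sum_kz_k<t''\Big\}\cup\Big\{t''\le\sum_kz_k<t',\ \ z_{k-1}-z_k\le\sqrt t\ \text{ for all }k\ge2\Big\}.$$

As $t\to\infty$, the first set has volume $o(\mu(t))$. On each slice $\sum_kz_k=s$, the volume element makes $z/s$ uniform on the unit simplex. Since $\sqrt t/t''\to0$, the second set occupies a fraction at most $1/N!+o(1)$ of each slice. Also $\mu(t')\sim\mu(t)$.

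The arrival density is at most $P^{-N}$. Therefore
$$\varepsilon_{\rm c}(R)\le P^{-N}\mu(t)\big(1/N!+o(1)\big),$$
where the $o(1)$ term does not depend on $P$. Together with (3), this proves (4).

### C. Converse proof

Write $E_k=F^{-1}(V_k)$, where $F^{-1}$ is the quantile function of $E_1$. The function $\phi=\mathrm C\circ F^{-1}$ is nondecreasing. Define
$$\mathcal A\triangleq\Big\{v\in(0,1)^N:\sum_k\phi(v_k)<NR\Big\},\qquad \rho\triangleq\Pr\{\hat V\in\mathcal A\}.$$
Then $\varepsilon_0(R)=\Pr\{V\in\mathcal A\}$.

Lemma 2 with $g_k=\max_{i\le k}E_i$ shows that every policy has $T\le\sum_k\phi(\hat V_k)$. Letting $R'\uparrow R$ in Lemma 1 gives
$$\varepsilon_{\rm nc}(R)\ge\rho.\tag{8}$$
If $V_1<\dots<V_N$, then $\hat V=V$. Since $\mathcal A$ is invariant under permutations,
$$\rho\ge\Pr\{V\in\mathcal A,\ V_1<\dots<V_N\}=\varepsilon_0(R)/N!.\qquad\blacksquare$$

## V. Proof of Theorem 2 via Record Values

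### A. Prerequisites

Put $y=x/N$. In the range of (6), the central limit theorem gives $x\ge N-O(\sqrt N)$, and Markov's inequality gives $\varepsilon\le2^Ne^{-x/2}$. Thus, for large $N$,
$$1/2\le y\le4N^{1-\eta}.\tag{9}$$

**Lemma 3.** *For every measurable $f\ge0$,*
$$\mathbb E f(\hat V)=\sum_{r=1}^N\ \sum_{\substack{m_1,\dots,m_r\ge1\\ m_1+\dots+m_r=N}}\ \int_{0<v_1<\dots<v_r<1}f\big(v_1^{[m_1]},\dots,v_r^{[m_r]}\big)\prod_{j=1}^rv_j^{m_j-1}\,dv,$$
*where $v^{[m]}$ stands for $m$ copies of $v$.*

*Proof.* Let $v_1<\dots<v_r$ be the distinct values of $\hat V$, and let $m_j$ be their multiplicities. The record $v_j$ is followed by $m_j-1$ smaller variables, which has probability $v_j^{m_j-1}$. $\blacksquare$

Let $\mathcal M$ be the set of vectors of $N$ nonnegative integers with sum $N$. The next lemma is proved in Section VI.

**Lemma 4.** *Let $y$ satisfy (9), let $x=Ny$, and let $c_1\le\dots\le c_N$ be real. Let $0<u_1<\dots<u_N<1$ satisfy*
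$$|u_i-i/N|\le N^{-\eta/5}\quad\text{for all }i.\tag{10}$$
*For $m\in\mathcal M$, define*
$$w(m)\triangleq\prod_{i:\,m_i>0}\frac{y}{Nu_i}\ \prod_{i=1}^Nu_i^{\,y(m_i-1)}.$$
*Then, for large $N$,*
$$\sum_{m\in\mathcal M:\ \sum_i(m_i-1)c_i\le0}w(m)\ \ge\ e^{(4-\delta_N)\sqrt x},$$
*where $\delta_N\ge0$ depends only on $N$ and $\eta$, and $\delta_N\to0$.*

We also use two published inequalities.

- *Hoeffding's inequality* [18]. Suppose that independent centered variables lie in intervals of lengths $\Delta_j$. Their sum is at most $-s<0$ with probability at most $\exp(-2s^2/\sum_j\Delta_j^2)$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* [19]. The empirical distribution function of $N$ i.i.d. variables is at uniform distance more than $s$ from the true one with probability at most $2e^{-2Ns^2}$.

### B. Achievability proof

Fix $\delta>0$ and define
$$h(v)\triangleq v+\sqrt{y/N}\ v^{1-1/(2y)},\qquad x'\triangleq x-\delta\sqrt N,\qquad t\triangleq-x'+(2+\delta)\sqrt x.$$
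By (9), $h$ is strictly increasing on $(0,1)$.

**Bounding the Running Maxima.** Apply Lemma 3 and drop the constraint $\sum_jm_j=N$. Since $\sum_{m\ge1}v^{m-1}h(v)^{-m}=1/(h(v)-v)$, we obtain
$$\mathbb E\prod_k\frac1{h(\hat V_k)}\le\sum_{r\ge0}\frac1{r!}\Big(\int_0^1\frac{dv}{h(v)-v}\Big)^r=e^{2\sqrt x}.\tag{11}$$

**Bounding the Original Sequence.** We claim that, for large $N$,
$$\Pr\Big\{\sum_k\ln h(V_k)\le t\Big\}>\varepsilon.\tag{12}$$
Let $D_k=-(\ln V_k)/S$. The vector $D$ is uniform on the simplex and independent of $S$. Suppose that
$$S\ge x'\qquad\text{and}\qquad\frac1N\sum_ke^{ND_k/2}\le2+\delta.\tag{13}$$
Then $V_k\le e^{-x'D_k}$. Using the monotonicity of $h$, the bound $\ln(1+s)\le s$, and $x'/y\le N$, we get
$$\sum_k\ln h(V_k)\le-x'+\sqrt{y/N}\sum_ke^{x'D_k/(2y)}\le t.$$

The second event in (13) has probability tending to one. Indeed, $e^{ND_k/2}=V_k^{-N/(2S)}$ and $S/N\to1$ in probability. For each $\beta\in(1/2,1)$, the average of $V_k^{-\beta}$ tends to $1/(1-\beta)$, which is below $2+\delta$ when $\beta$ is close to $1/2$.

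The survival function of $S$ is log-concave. Hence $\Pr\{S\ge x-\delta\sqrt N\}/\Pr\{S\ge x\}$ is nondecreasing in $x$. At the smallest permitted $x$, where $\varepsilon=1-\eta$, this ratio tends to
$$\Phi\big(\Phi^{-1}(1-\eta)+\delta\big)/(1-\eta)>1.$$
The two events in (13) are independent, so (12) holds uniformly in $\varepsilon$.

**Constructing the Arrival Law.** Take
$$E_k=A\,h(V_k)^{2N},\qquad R=\tfrac12\ln A+t+1.$$
As $A\to\infty$,
$$\sum_k\mathrm C(E_k)-\tfrac N2\ln A\ \to\ N\sum_k\ln h(V_k).$$
By (12) and Fatou's lemma, we can fix $A$ so large that $R>0$ and $\varepsilon_0(R)\ge\varepsilon$.

The causal policy $G_k=\frac1N\sum_{i\le k}E_i$ is feasible and has
$$T\ge\tfrac N2\ln(A/N)+N\sum_k\ln h(\hat V_k).$$
Thus $T<NR$ implies $\sum_k\ln h(\hat V_k)<t+1+\frac12\ln N$. By (11) and Markov's inequality,
$$\ln\Psi_N(\varepsilon)\le-x+(4+\delta)\sqrt x+\delta\sqrt N+1+\tfrac12\ln N.$$
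Since $N\le2x$ and $\delta$ is arbitrary, the upper bound in (6) follows.

### C. Converse proof

Fix any law and rate with $\varepsilon_0(R)\ge\varepsilon$. By (8), it suffices to bound $\rho$ from below.

**Using a Single Point of $\mathcal A$.** Let $v\in\mathcal A$, and sort its coordinates increasingly. If $V_k\le v_k$ for all $k$, then $\hat V_k\le v_k$ for all $k$, so $\hat V\in\mathcal A$. Hence
$$\prod_kv_k\le\rho\qquad\text{for every }v\in\mathcal A.\tag{14}$$
It follows that $\varepsilon\le\Pr\{S\ge-\ln\rho\}$. Therefore $\rho\ge e^{-x}$, which is the first assertion of the theorem.

**Drawing the Records from a Sample.** Let $U_1,\dots,U_N$ be i.i.d. uniform variables with order statistics $u_1<\dots<u_N$. For measurable $f\ge0$,
$$\mathbb E\sum_{i_1<\dots<i_r}f(u_{i_1},\dots,u_{i_r})=\frac{N!}{(N-r)!}\int_{0<s_1<\dots<s_r<1}f(s)\,ds.\tag{15}$$
In Lemma 3, substitute $v=s^y$, so that $v^{m-1}dv=(y/s)s^{ym}ds$. Apply (15), use $N!/(N-r)!\le N^r$, and put $c_i=\phi(u_i^y)$. A choice of indices and of their multiplicities is a vector in $\mathcal M$, so
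$$\rho\ge\mathbb E\Big[\prod_iU_i^y\sum_{m\in\mathcal M}w(m)\,\mathbf 1\Big\{\sum_im_ic_i<NR\Big\}\Big].\tag{16}$$

Let $\mathcal B$ be the event that $(U_1^y,\dots,U_N^y)\in\mathcal A$, and let $\mathcal T$ be the event (10). On $\mathcal B$ we have $\sum_ic_i<NR$, so every $m$ counted in Lemma 4 contributes to (16). On $\mathcal B$ we also have $\prod_iU_i^y\le\rho$, by (14). Consequently,
$$\rho\ge e^{(4-\delta_N)\sqrt x}\Big(\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_iU_i^y\Big]-\rho\Pr\{\mathcal T^c\}\Big).$$
Now $\Pr\{\mathcal T^c\}\le2\exp(-2N^{1-2\eta/5})$, whereas $\sqrt x\le2N^{1-\eta/2}$. Thus $e^{4\sqrt x}\Pr\{\mathcal T^c\}\le1$ for large $N$, and
$$2\rho\ge e^{(4-\delta_N)\sqrt x}\ \mathbb E\Big[\mathbf 1_{\mathcal B}\prod_iU_i^y\Big].\tag{17}$$

**Evaluating the Expectation.** The density of $U_i^y$ is $v^{1/y-1}/y$. The expectation in (17) therefore equals
$$y^{-N}\,\mathbb E\big[e^{-S/y}\mathbf 1\{V\in\mathcal A\}\big].$$
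The function $e^{-S/y}$ decreases in $S$, and $\Pr\{V\in\mathcal A\}\ge\Pr\{S>x\}$. So this quantity is at least
$$y^{-N}\int_x^{x+1}\frac{s^{N-1}e^{-s-s/y}}{(N-1)!}\,ds\ \ge\ \frac{e^{-x-3}}{y}\cdot\frac{N^Ne^{-N}}{N!}\ \ge\ \frac{e^{-x-4}}{y\sqrt N}.$$
Here we used $x=Ny$, $y\ge1/2$ and $N!\le e\sqrt N(N/e)^N$. Since $\ln(y\sqrt N)=o(\sqrt x)$, inequality (17) gives $\ln\rho\ge-x+(4-o(1))\sqrt x$.

The converse holds for noncausal codes and the construction is causal. This proves both versions of the theorem. $\blacksquare$

## VI. Proof of Lemma 4 via Cyclic Shifts

Nothing is known about $c$ except that it is sorted. We therefore build a large family of vectors $m$ that is symmetric enough for a fraction of it to satisfy $\sum_i(m_i-1)c_i\le0$, whatever $c$ is.

Put $\ell=\ln N$ and $g=\lceil\ell^2\sqrt{N/y}\,\rceil$. By (9), $g\sim\ell^2\sqrt{N/y}=O(\ell^2\sqrt N)$. Choose an integer $b\in[N/\ell^4,\,2N/\ell^4]$ such that $g$ divides $N-b$. All estimates below are uniform in $y$, $u$ and $c$.

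**Fixing the Coordinates $i\le b$.** If $u_i\le y/N$, set $m_i=1$. Such an index contributes a factor of at least one to $w(m)$.

The other indices $i\le b$ have $\ln u_i\in(-\ln(2N),0)$. Cut this interval into $O(\sqrt x/\ell^2)$ pieces of length at most $\ell^3/\sqrt x$. This divides the indices into classes. In each nonempty class, set $m_i$ equal to the class size at the smallest index, and to zero elsewhere. Since $c$ is nondecreasing,
$$\sum_{i\le b}m_i=b,\qquad\sum_{i\le b}(m_i-1)c_i\le0.\tag{18}$$
Each class contributes one factor $y/(Nu_i)\ge1/(2N)$. Also,
$$y\sum_{i\le b}(m_i-1)\ln u_i\ge-yb\ell^3/\sqrt x\ge-2\sqrt x/\ell.$$
The indices $i\le b$ thus contribute a factor of at least $\exp(-O(\sqrt x/\ell))$ to $w(m)$.

**Counting Choices for the Coordinates $i>b$.** Divide these indices into consecutive groups of size $g$. Group $j$ ends at $i_j=b+jg$. Put
$$r_j=\big\lfloor g\sqrt{y/i_j}\big\rfloor.$$
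Then $r_j\ge\ell^2-1$ and $r_j/g\le\sqrt{y/b}=o(1)$. Moreover,
$$\sum_jr_j\ge(1-o(1))\sqrt y\int_{b+g}^N\frac{ds}{\sqrt s}=(2-o(1))\sqrt x.\tag{19}$$

Let $\mathcal M_j$ consist of the nonnegative integer vectors on group $j$ that have sum $g$ and exactly $r=r_j$ nonzero entries. Using $r!\le e\sqrt r(r/e)^r$,
$$|\mathcal M_j|=\binom gr\binom{g-1}{r-1}=\frac rg\binom gr^2\ge\frac1{e^2g}\Big(\frac{e(g-r)}r\Big)^{2r}.$$
By (10), every $i$ in group $j$ satisfies
$$\frac y{Nu_i}\ge(1-o(1))\frac y{i_j}\ge(1-o(1))\frac{r_j^2}{g^2}.$$
Since $\ln g=o(r_j)$, the last two displays give
$$|\mathcal M_j|\cdot\min_{m\in\mathcal M_j}\prod_{i:\,m_i>0}\frac y{Nu_i}\ \ge\ e^{(2-o(1))r_j}.\tag{20}$$

**Meeting the Linear Constraint.** Choose $(m_i)_{i>b}$ uniformly from $\prod_j\mathcal M_j$. Rotating every group by the same number of places preserves this distribution. The average of the $g$ rotations of any such vector is the all-ones vector. At least one rotation therefore satisfies
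$$\sum_{i>b}(m_i-1)c_i\le0.\tag{21}$$
By the union bound, (21) has probability at least $1/g$.

**Controlling the Remaining Weight.** Let $\Xi=y\sum_{i>b}(m_i-1)\ln u_i$. The groups make independent contributions to $\Xi$, and each is centered because $\mathbb Em_i=1$. The contribution of group $j$ lies in an interval of length $ygd_j$, where $d_j$ is the range of $\ln u_i$ over that group.

By (10), $u_{b+1}\ge1/(2\ell^4)$ for large $N$. Hence $\sum_jd_j\le\ell$ and $\max_jd_j=O(\ell^4N^{-\eta/5})$. As $y^2g^2=O(x\ell^4)$,
$$\sum_j(ygd_j)^2=O(x\ell^9N^{-\eta/5}).$$
Hoeffding's inequality now gives, for large $N$,
$$\Pr\{\Xi<-\sqrt x/\ell\}\le\exp\big(-\Omega(N^{\eta/5}/\ell^{11})\big)\le\frac1{2g}.$$

So a fraction at least $1/(2g)$ of $\prod_j\mathcal M_j$ satisfies both (21) and $\Xi\ge-\sqrt x/\ell$. Complete these vectors with the coordinates $i\le b$ fixed above. By (18), they all occur in the sum in the lemma. By (19) and (20), their total weight is at least
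$$\frac1{2g}\exp\Big((2-o(1))\sum_jr_j-O(\sqrt x/\ell)\Big)\ge e^{(4-o(1))\sqrt x}.\qquad\blacksquare$$

## VII. Proof of Theorem 3

### A. Achievability proof

**The Policy.** Before block $k$, compute the constant power $p_k$ that would just complete the message:
$$(N-k+1)\,\mathrm C(p_k)=NR-\sum_{i<k}\mathrm C(G_i).$$
Starting from $B_0=0$, set
$$G_k=\min\{p_k,\ B_{k-1}+e_k\},\qquad B_k=B_{k-1}+e_k-G_k.$$

**Lemma 5.** *Suppose that this policy has $T<NR$ on arrivals $e$. Then $\sum_k\mathrm C(e_k)<NR$. Moreover, for every $i<N$ with $e_i\ge e_N$,*
$$\sum_{k\ne i,N}\mathrm C(e_k)+2\,\mathrm C\Big(\frac{e_i+e_N}2\Big)<NR.\tag{22}$$

*Proof.* For $k<N$, if $G_k=p_k$ then $p_{k+1}=p_k$. Otherwise $p_{k+1}>p_k$ and $B_k=0$. The hypothesis means that $G_N<p_N$, so $B_N=0$ as well. Summation by parts gives
$$\sum_k\mathrm C'(p_k)(G_k-e_k)=0.$$

Let $\tilde G$ be $G$ with its last entry raised to $p_N$. Then $\sum_k\mathrm C(\tilde G_k)=NR$ and $\sum_k\mathrm C'(p_k)(\tilde G_k-e_k)>0$. Therefore
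$$NR-\sum_k\mathrm C(e_k)>\sum_k\Gamma_k,\qquad\Gamma_k\triangleq\int_{e_k}^{\tilde G_k}\big(\mathrm C'(s)-\mathrm C'(p_k)\big)\,ds.\tag{23}$$
Each $\tilde G_k$ lies between $e_k$ and $p_k$, so $\Gamma_k\ge0$. This proves the first assertion.

Define $H(e,p)=\mathrm C(p)+\mathrm C'(p)(e-p)-\mathrm C(e)$. It vanishes at $p=e$ and increases as $p$ moves away from $e$. Let $p$ be the point of $[e_N,e_i]$ nearest to $p_i$.

Since $e_N\le p\le p_N$, we have $\Gamma_N=H(e_N,p_N)\ge H(e_N,p)$. We also have $\Gamma_i\ge H(e_i,p)$. Indeed, if $p_i\ge e_i$, the right side is zero. If $p_i<e_i$, then $\Gamma_i=H(e_i,p_i)$ and $p_i\le p\le e_i$.

By concavity,
$$\Gamma_i+\Gamma_N\ge H(e_i,p)+H(e_N,p)\ge2\,\mathrm C\Big(\frac{e_i+e_N}2\Big)-\mathrm C(e_i)-\mathrm C(e_N).$$
With (23), this proves (22). $\blacksquare$

**Counting Orderings.** Fix labeled values $e_1\le\dots\le e_N$ and consider the $N!$ orders in which they can arrive. Call an ordering *blocked* if every feasible allocation has $T<NR$.

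Suppose that the policy fails on some ordering. Let $j$ be the smallest label that comes last in a failing ordering. The policy then fails on at most $(N-j+1)(N-1)!$ orderings. We exhibit $N-j+1$ blocked ones.

The increasing ordering is blocked, by Lemmas 2 and 5. For each $i>j$, list the labels other than $i$ and $j$ increasingly. Insert the consecutive pair $(i,j)$ at a place where replacing both values by their mean produces a nondecreasing sequence $g$. This $g$ satisfies the hypothesis of Lemma 2 with equality, so (22) shows that the ordering is blocked.

These orderings are distinct. In the one built from $i$, label $j$ immediately follows $i$. In the increasing ordering, it follows no larger label.

Thus there are at most $(N-1)!$ times as many failing orderings as blocked ones. Since the arrivals are exchangeable, $\pi_{\rm c}(R)\le(N-1)!\,\pi_{\rm nc}(R)$ for every $R$. Lemma 1 gives (7).

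### B. Sharpness of the constant

The example makes every early attempt to save energy fatal on some much more likely arrival sequence.

**Constructing the Arrival Law.** Choose $0<a_1<\dots<a_{N-1}<1$ and $t>N$, linearly independent over $\mathbb Q$. Put $R=t/N$. For a small $\delta>0$, define
$$a_N=t-\sum_{i<N}a_i-\delta,\qquad r_J=\frac{t-\sum_{i\in J}a_i}{N-|J|}\quad\big(\emptyset\ne J\subseteq\{1,\dots,N-1\}\big).$$
The numbers $a_N$ and $r_J$ all exceed one. Let $\mathrm C(E_1)$ take the values $a_i$ and $r_J$, giving each value $a$ probability proportional to $e^{sa}$. We describe arrival sequences by their values of $\mathrm C$, and we let $s\to\infty$ with $\delta$ fixed.

For small $\delta$, the only multiset of $N$ values with sum in $[t-\delta,t)$ is $\{a_1,\dots,a_N\}$. To see this, write the sum as $\Sigma-m\delta$, where $m$ is the multiplicity of $a_N$. The number $\Sigma$ belongs to a finite set of rational combinations of $t,a_1,\dots,a_{N-1}$, and this set does not depend on $\delta$. A small $\delta$ therefore forces $\Sigma=t$ and $m=1$. Comparing coefficients of $t$ excludes every $r_J$. Comparing the other coefficients shows that each $a_i$ occurs once.

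Let $\theta$ be the probability of one ordering of $a_1,\dots,a_N$. Every other sequence with sum below $t$ has probability $o(\theta)$. Every sequence with sum exactly $t$ has probability $e^{s\delta}\theta$.

**Bounding the Noncausal Floor.** Every ordering of $a_1,\dots,a_N$ except the increasing one has an adjacent descent. Equalizing the energy of those two blocks is feasible. For small $\delta$, it raises the throughput by more than $\delta$. Using $G_k=E_k$ on all other sequences gives $\varepsilon_{\rm nc}(R)\le(1+o(1))\theta$.

**Bounding the Causal Floor.** A policy that fails on a sequence with sum $t$ has failure probability at least $e^{s\delta}\theta$. This exceeds $(N-1)!\,\theta$ for large $s$. Consider, then, a causal policy that succeeds on all such sequences.

We claim that it has $G_k=E_k$ after every prefix made of $k$ distinct values among $a_1,\dots,a_{N-1}$. Use induction on $k$, and let $J$ be the set of labels in the prefix. By induction the battery is empty before block $k$. Suppose that $G_k=E_k-\beta$ with $\beta>0$. Continue the prefix with $N-k$ copies of $r_J$, which makes the sum $t$. The corresponding energy $e_J=\mathrm C^{-1}(r_J)$ exceeds $E_k$, so concavity gives
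$$T\le t-\mathrm C'(E_k)\beta+\mathrm C'(e_J)\beta<t.$$
This contradicts the assumed success and proves the claim.

The policy therefore fails on all $(N-1)!$ orderings that end in $a_N$. Hence $\pi_{\rm c}(R)\ge(N-1)!\,\theta$ for large $s$.

It remains to pass to $\varepsilon_{\rm c}$. For a finitely supported law, the causal policies form a compact set and $T$ is continuous on it. Take optimal policies for rates $R_j\uparrow R$, and pass to a convergent subsequence. If the limit policy has $T<NR$ on some arrival sequence, then the $j$th policy has $T<NR_j$ there for all large $j$. By Lemma 1, $\varepsilon_{\rm c}(R)=\pi_{\rm c}(R)$. Together with (7), this shows that $\varepsilon_{\rm c}(R)/\varepsilon_{\rm nc}(R)\to(N-1)!$. $\blacksquare$

## VIII. Concluding Remarks and Future Work

With $N$ equal energy blocks, the slow fading formula (1) can overestimate the error floor by a factor approaching $N!$, and never by more. When the formula predicts a fixed error probability, the largest overestimate is $e^{N-\Theta(\sqrt N)}$ for $\varepsilon>\Phi(-4)$, and Corollary 2 gives the coefficient of $\sqrt N$ for every $\varepsilon$. Foresight is worth at most a factor $(N-1)!$.

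Three questions remain open. We have not found the sharp constants when the last block is shorter than the others, a case that [1] allows. We have not found $\Psi_N(\varepsilon)$ exactly for finite $N$. Finally, the example for Theorem 3 has a very small floor, and we do not know the largest gain from foresight when $\varepsilon_{\rm c}(R)$ is fixed.

## Appendix A: Proof of Lemma 1

For $g\in\mathbb R_+^N$, let $q_g$ be the centered Gaussian density on $\mathbb R^n$ with independent coordinates of variance $1+g_k$ in block $k$. Let $\imath_g$ be the logarithm of the ratio of the channel density to $q_g$. Given an input with energy $LG_k$ in block $k$, direct calculation gives
$$\mathbb E\,\imath_g=L\sum_k\Big(\mathrm C(g_k)+\frac{G_k-g_k}{2(1+g_k)}\Big),\qquad\operatorname{Var}\imath_g=L\sum_k\frac{2G_k+g_k^2}{2(1+g_k)^2}.\tag{24}$$

**Achievability.** Let $\varepsilon>\sup_{R'<R}\pi_\star(R')$ and $0<R''<R'<R$. Take a policy of type $\star$ with $\Pr\{T<NR'\}<\varepsilon$. Obtain $g_k$ by capping $G_k$ at $\mathrm C^{-1}(NR')$, multiplying by $1-\delta$, and rounding down to a multiple of $\delta$. Then $g$ ranges over a finite set $\mathcal G$. For small $\delta$, the event $T\ge NR'$ implies $\sum_k\mathrm C(g_k)>NR''$.

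For each of $M=\lceil e^{nR''}\rceil$ messages, independently draw a vector $\zeta\in\mathbb R^n$. Its first $\lceil\sqrt L\rceil$ coordinates in each block are zero, and the rest are i.i.d. standard normal. By the strong law of large numbers, with probability tending to one, the first $j$ coordinates of every block have energy at most $j/(1-\delta)$ for all $j\le L$. If this fails, send zeros. Otherwise send block $k$ of $\zeta$ multiplied by $\sqrt{g_k}$.

The first $j$ symbols of block $k$ then cost at most $jG_k$. Spending at the constant rate $G_k$ satisfies (2) at both ends of the block, and hence throughout it. So the code satisfies (2).

The decoder discards the silent coordinates. It seeks the unique message for which, for some $g'\in\mathcal G$, the codeword scaled according to $g'$ has $\imath_{g'}>\ln M+\sqrt L$. For a wrong message, $\mathbb E\,e^{\imath_{g'}}=1$. Some wrong message therefore passes with probability at most $|\mathcal G|e^{-\sqrt L}$. On $\{T\ge NR'\}$, the true message passes with probability tending to one, by the law of large numbers.

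Thus $R''$ is $\varepsilon$-achievable. Letting $R''\uparrow R$ along a diagonal sequence of codes shows that $R$ is too.

**Converse.** Let $R$ be $\varepsilon$-achievable, let $0<R'<R$, and put $\delta=(R-R')/3$. For each message, the block energies divided by $L$ form a policy of type $\star$. Hence $\Pr\{T<NR'\}\ge\pi_\star(R')$.

On this event, choose $g_k\ge G_k$ by rounding $\mathrm C(G_k)$ up to a multiple of $\delta$. The vector $g$ ranges over a finite set that does not depend on $L$. By (24), $\imath_g$ has conditional mean at most $n(R'+\delta)$ and conditional variance at most $n/2$. So $\imath_g\le n(R'+2\delta)$ with conditional probability $1-O(1/n)$.

For each fixed $g$, the decoding regions have total $q_g$-measure at most one. Changing measure gives
$$\Pr\{\text{correct decoding},\ \imath_g\le n(R'+2\delta)\}\le e^{n(R'+2\delta)}/M\to0.$$
Summing over the finitely many $g$ yields $\varepsilon\ge\pi_\star(R')$. $\blacksquare$

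## Appendix B: Proofs of Corollaries 1 and 2

**Corollary 1.** If $R$ is $\varepsilon$-achievable, then $\varepsilon_0(R)\le N!\,\varepsilon$ by (3). Hence $R\le\overline R_{N!\,\varepsilon}$.

Let $K<N!$. By (4), there is an $R$ such that exponential arrivals satisfy $\varepsilon_{\rm c}(R)<\varepsilon_0(R)/K$ for all large $P$. For $\varepsilon$ strictly between these two numbers, continuity of $\varepsilon_0$ gives $C_\varepsilon\ge R>\overline R_{K\varepsilon}$.

As $P$ grows, $\varepsilon_0(R)$ passes through all small positive values. Hence $\varepsilon/N!\le\Psi_N(\varepsilon)\le\varepsilon/K$ for all small $\varepsilon$. $\blacksquare$

**Corollary 2.** For fixed $\varepsilon$, the central limit theorem gives $x=N-\Phi^{-1}(\varepsilon)\sqrt N+o(\sqrt N)$. With (6), this proves (a).

For $x\ge N$, the last term of the sum in (5) is the largest, so
$$\ln\varepsilon=-x+N\ln(ex/N)+O(\ln x).$$
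In (b), this gives $x=Ny+O(\ln N)$, and (6) applies. In (c) with $a<1$, it gives $x\sim N^{1+a}$, and (6) yields $\ln(\varepsilon/\Psi_N(\varepsilon))=(a+o(1))N\ln N$.

The case $a\ge1$ follows from this and (3), once we show that $\varepsilon/\Psi_N(\varepsilon)$ is nonincreasing in $\varepsilon$. Given a law and a rate, choose $e^*\ge\mathrm C^{-1}(NR)$ that is not an atom of the law. Replace each arrival by $e^*$ independently with probability $1-\beta$. This multiplies $\varepsilon_0(R)$ by $\beta^N$.

A source can follow its old policy until $e^*$ appears, and then succeed within that block. By Lemma 1, the new causal floor is at most $\beta^N$ times the old one. Therefore $\Psi_N(\beta^N\varepsilon)\le\beta^N\Psi_N(\varepsilon)$ for all $\beta\in(0,1)$. $\blacksquare$

## References

[1] S. L. Fong, V. Y. F. Tan, and A. Özgür, "On achievable rates of AWGN energy-harvesting channels with block energy arrival and non-vanishing error probabilities," arXiv:1701.02088, 2017.

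[2] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[3] K. G. Shenoy and V. Sharma, "Finite blocklength analysis of energy harvesting channels," arXiv:1612.06844.

[4] S. L. Fong, J. Yang, and A. Yener, "Non-asymptotic achievable rates for Gaussian energy-harvesting channels: Save-and-transmit and best-effort," arXiv:1805.02829.

[5] D. Shaviv and A. Özgür, "Online power control for block i.i.d. energy harvesting channels," arXiv:1706.08021.

[6] A. Zibaeenejad, "Power management policies for AWGN channels with slow-varying harvested energy," arXiv:1808.00450.

[7] C. Huang, R. Zhang, and S. Cui, "Optimal power allocation for outage probability minimization in fading channels with energy harvesting constraints," *IEEE Trans. Wireless Commun.*, vol. 13, no. 2, 2014.

[8] R. Negi and J. M. Cioffi, "Delay-constrained capacity with causal feedback," *IEEE Trans. Inf. Theory*, vol. 48, no. 9, 2002.

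[9] T. P. Hill and R. P. Kertz, "Comparisons of stop rule and supremum expectations of i.i.d. random variables," *Ann. Probab.*, vol. 10, 1982.

[10] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

[11] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[12] B. C. Arnold, N. Balakrishnan, and H. N. Nagaraja, *Records*. Wiley, 1998.

[13] R. A. Fisher, *Statistical Methods for Research Workers*, 4th ed. Oliver and Boyd, 1932.

[14] G. O. H. Katona, "A simple proof of the Erdős–Chao Ko–Rado theorem," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[15] V. Lifschitz and B. Pittel, "The number of increasing subsequences of the random permutation," *J. Combin. Theory Ser. A*, vol. 31, 1981.

[16] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

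[17] J. Abramson and J. Pitman, "Concave majorants of random walks and related Poisson processes," arXiv:1011.3262.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
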